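# ON THE ORDER OF CONVERGENCE OF A SELF-ADAPTIVE VISCOSITY METHOD FOR TANGENTIAL SPLIT NULL POINT PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive step sizes are used in split problems so that the operator norm need not be known. We show that they can also change the order of convergence. We study the inertial viscosity algorithm of Mewomo, Owolabi, Alakoya and Akinyemi, with weights $\alpha_n\downarrow0$ such that $n\alpha_n$ is nondecreasing, when the range of the linear operator is tangent to the zero set of the second monotone operator. Suppose that the first space is finite dimensional, that the zero set has a smooth boundary and obeys a linear resolvent error bound, and that the orders of contact along lines range from $q$ to $p<\infty$. Then the error is $O(\alpha_n^{q/(2p-q)})$. For a single convex constraint, this exponent is attained on every such problem with suitable parameters, whereas bounded step sizes give at best $1/(2p-1)$ for a generic contraction. If, moreover, exactly one line has order of contact above $q$, then one fixed Halpern iteration exhibits every exponent in $[q/(2p-q),1]$ as the starting point varies. The upper bound extends to Hilbert spaces under growth conditions.

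**Keywords.** Demimetric mappings; Order of contact; Self-adaptive step size; Split null point problem; Viscosity method.

**2020 Mathematics Subject Classification.** 65K15, 65J15, 47H05, 47H09.

## 1. INTRODUCTION

Throughout, $H_1$ and $H_2$ are real Hilbert spaces, $A:H_1\to H_2$ is a bounded linear operator, and $B_i:H_i\to2^{H_i}$ are maximal monotone operators with resolvents $J_\lambda^{B_i}$. The Split Null Point Problem (SNPP) asks for $x\in B_1^{-1}0$ with $Ax\in B_2^{-1}0$. For normal cones, it is the split feasibility problem of Censor and Elfving [5]. Given also a mapping $T:H_1\to H_1$ with fixed point set $F(T)$, we write
$$Q=B_2^{-1}0,\qquad \Gamma=B_1^{-1}0\cap F(T)\cap A^{-1}Q,$$
and we assume that $\Gamma\neq\emptyset$.

In [3], Byrne et al. proved strong convergence for the SNPP of the Halpern-type iteration
$$x_{n+1}=\alpha_nu+(1-\alpha_n)J_\lambda^{B_1}\big(x_n-\gamma A^*(I-J_\lambda^{B_2})Ax_n\big),\qquad 0<\gamma<2/\|A\|^2 .$$
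In [8], López et al. avoided the norm of $A$ in the split feasibility problem by using a step size of Polyak type [11]. Recently, Mewomo, Owolabi, Alakoya and Akinyemi [9] used the step
$$y_n=J_{\lambda_n}^{B_1}(w_n-\gamma_nA^*r_n),\qquad r_n=(I-J_{\lambda_n}^{B_2})Aw_n,\qquad \gamma_n=\tau_n\frac{\|r_n\|^2}{\|A^*r_n\|^2}\tag{1.1}$$
in an inertial viscosity method. They obtained strong convergence to a point of $\Gamma$ when $T$ is demimetric and $I-T$ is demiclosed at zero.

In [9], $\gamma_n$ serves as a computable substitute for the constant $\gamma$, and the proof of [9, Lemma 4.3] treats $\sup_n\gamma_n\|y_n-w_n\|$ as finite. However, the denominator in (1.1) degenerates when $r_n$ becomes orthogonal to the range of $A$, as it does when this range is tangent to a smooth set $Q$. This suggests the following question.

*When the step sizes (1.1) are unbounded, what is the order of convergence of the viscosity method, and can bounded step sizes match it?*

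The closest results known to us concern iterations without a viscosity term. Cegielski et al. [4] proved linear convergence of CQ methods under linear regularity, which fails in our setting. Ochiai et al. [10] related the sublinear rates of alternating projections at nontransversal intersections to multiplicities. Arefidamghani et al. [1] gave a family of tangential examples on which the circumcentered-reflection method converges linearly while alternating projections do not. He et al. [7] bounded the rate of Polyak's method in terms of a growth exponent and a smoothness exponent not exceeding two. The ratio of their exponents plays the role of our $p/q$. Davis et al. [6] accelerated gradient descent by interlacing short steps with long Polyak steps along a ravine, and the same two kinds of steps appear in Lemma 4.4.

We answer the question for smooth tangencies in finite dimensions whose orders of contact range from $q$ to $p<\infty$. Under a linear error bound for $B_2$ and a regularity condition on $\alpha_n$, the algorithm of [9] has error $O(\alpha_n^{q/(2p-q)})$ for arbitrary $B_1$ and demimetric $T$. For the single constraint $Ax\in Q$, we prove three further results.

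1. For a generic contraction, bounded step sizes cannot improve on the exponent $1/(2p-1)$. Since $q\ge2$, the rule (1.1) more than doubles this exponent.
2. The exponent $q/(2p-q)$ is sharp for each individual problem, in the worst case over starting points, contractions and admissible parameters.
3. If exactly one line has order of contact above $q$, the method has no single order. With a generic constant contraction, no inertia and small enough weights, the starting point can produce any exponent between $q/(2p-q)$ and $1$.

Section 2 collects the geometric tools, and Section 3 states the algorithm and estimates its step size. Section 4 contains the main results. Section 5 treats split minimization and nearly tangential problems, Section 6 gives examples, and Section 7 concludes.

## 2. PRELIMINARIES

The letters $c,C$ denote positive constants that may change from line to line, and $X\asymp Y$ means $cY\le X\le CY$. We put
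$$g(x)=\operatorname{dist}(Ax,Q),\qquad d(x)=\operatorname{dist}(x,\Gamma).$$
The function $g$ is convex and Lipschitz. Where it is positive, it is continuously differentiable and $g\nabla g=A^*(I-P_Q)A$.

Resolvents are firmly nonexpansive, and $\|y-J_\lambda^By\|$ is nondecreasing in $\lambda$; see [2] for background. If $r=y-J_\lambda^{B_2}y$, then $r/\lambda\in B_2(y-r)$, and monotonicity gives
$$\langle r,y-z\rangle\ge\|r\|^2,\qquad z\in Q.\tag{2.1}$$
A mapping $T$ is *$\psi$-demimetric* [13], where $\psi<1$, if $F(T)\ne\emptyset$ and $2\langle x-\bar x,x-Tx\rangle\ge(1-\psi)\|x-Tx\|^2$ for all $x\in H_1$ and $\bar x\in F(T)$.

We call the problem *tangential* if $Q$ has nonempty interior and $A(H_1)\cap\operatorname{int}Q=\emptyset$.

**Lemma 2.1.** *If the problem is tangential and $Q$ is a union of closed balls of radius $\rho>0$, then $g(x+h)\le2g(x)+\|Ah\|^2/\rho$ for all $x,h\in H_1$.*

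*Proof.* Let $o$ be the centre of one of these balls containing $P_QAx$, and put $y=Ax-o$. Then $\|y\|\le\rho+g(x)$, and tangency gives $\|y\|\ge\rho$ and $\|y\pm Ah\|\ge\rho$. Hence
$$g(x+h)\le\|y+Ah\|+\|y-Ah\|-2\rho\le2\sqrt{\|y\|^2+\|Ah\|^2}-2\rho\le2g(x)+\|Ah\|^2/\rho.\qquad\square$$

Suppose now that the problem is tangential, $H_1=\mathbb R^N$, $\hat x\in\Gamma$, and $\partial Q$ is a $C^\infty$ hypersurface near $A\hat x$. Near $\hat x$, the function $g$ is the composition of $A$ with the signed distance to $\partial Q$, so it is $C^\infty$. For $e\neq0$, let $m(e)$ be the order of vanishing of $t\mapsto g(\hat x+te)$ at $0$.

**Definition 2.1.** In this situation, the problem has *contact of type $(q,p)$* if every $m(e)$ is finite, $q=\min m(e)$ and $p=\max m(e)$. We write $V=\{0\}\cup\{e:m(e)=p\}$.

Since $g\ge0$, the orders are even, so $q\ge2$. Convexity gives $A^{-1}Q=\Gamma=\{\hat x\}$. For such problems, we always translate the data so that $\hat x=0$.

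The following normal form is due to Schulz [12]. We include a proof of the version that we need.

**Lemma 2.2.** *Suppose that the contact is of type $(q,p)$. There are orthonormal coordinates $x_{(i)}$ and integers $q=m_1\le\dots\le m_N=p$ with the following properties. The set $V$ is the span of the axes with $m_i=p$. If $D_tx=(t^{1/m_i}x_{(i)})_i$, then, as $t\downarrow0$, $t^{-1}g\circ D_t$ converges in $C^2$ on compact sets to a convex polynomial $P\asymp\sum_i|x_{(i)}|^{m_i}$. Moreover,*
$$g(x)\asymp\sum_i|x_{(i)}|^{m_i}\ \text{ on bounded sets},\qquad |\partial_i^jg|\le Cg^{1-j/m_i}\ \text{ near }0\quad(j=1,2).\tag{2.2}$$

*Proof.* By convexity, the sets $V_k=\{e:g(te)=O(|t|^k)\}$ are subspaces. They decrease to $\{0\}$. Choose an orthonormal basis $\{e_i\}$ such that each $V_k$ is spanned by some of its members, and order it so that $m_i=m(e_i)$ is nondecreasing. Near $0$,
$$0\le g(x)\le N^{-1}\sum_ig(Nx_{(i)}e_i)\le C\sum_i|x_{(i)}|^{m_i}.$$
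Thus $t^{-1}g\circ D_t$ stays bounded on compact sets.

Let $G$ be the Taylor polynomial of $g$ of degree $p$. On compact sets, $t^{-1}(g-G)\circ D_t$ is $O(t^{1/p})$ in $C^2$. Hence the coefficients of $t^{-1}G\circ D_t$ stay bounded. Each is a constant times a power of $t$, so they converge. The limit $P$ is convex and nonnegative, and $P\circ D_t=tP$.

The zero set of $P$ is convex and contains $0$. Since $P$ is a polynomial, this set contains the line through any two of its points, so it is a subspace. It is invariant under $D_{1/2}$. If it were nontrivial, it would contain an eigenvector $e$ of $D_{1/2}$, which is supported on the coordinates with $m_i=m$ for some $m$. Then $g(t^{1/m}e)=o(t)$, so $e\in V_{m+1}$, a contradiction. Thus $P>0$ away from $0$, and homogeneity gives $P\asymp\sum_i|x_{(i)}|^{m_i}$.

For small $x\ne0$, take $t=\sum_i|x_{(i)}|^{m_i}$. Then $D_t^{-1}x$ lies in a fixed compact set not containing $0$, and the $C^2$ convergence gives (2.2) near $0$. The first estimate extends to bounded sets by compactness. $\square$

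In particular, on bounded sets,
$$c\|x\|^p\le g(x)\le C\|x\|^q,\qquad g(x+h)\le C\big(g(x)+\|h\|^q\big).\tag{2.3}$$

## 3. THE ALGORITHM

Let $T$ be $\psi$-demimetric, and let $f:H_1\to H_1$ be a contraction with constant $\mu<1$. The control parameters satisfy:

(C1) $\lambda_n\ge\lambda>0$;

(C2) $\alpha_n\in(0,1)$, $\alpha_n\downarrow0$, and $\{n\alpha_n\}$ is nondecreasing;

(C3) $0<a\le\sigma_n\le1-\psi$, $\ \beta_n,\xi_n\ge b>0$, $\ \alpha_n+\beta_n+\xi_n=1$, and $0<\underline\tau\le\tau_n\le\overline\tau<2$;

(C4) $\theta>0$, $\delta_n>0$, and $\delta_n/\alpha_n\to0$.

**Algorithm 3.1** ([9]).

**Step 0.** Take $x_0,x_1\in H_1$ and $n=1$.

**Step 1.** Choose $\theta_n\in[0,\theta]$ with $\theta_n\|x_n-x_{n-1}\|\le\delta_n$, and put $w_n=x_n+\theta_n(x_n-x_{n-1})$.

**Step 2.** Put $z_n=w_n-\gamma_nA^*r_n$, with $r_n$ and $\gamma_n$ as in (1.1). If $r_n=0$, take $\gamma_n=0$.

**Step 3.** Put $y_n=J_{\lambda_n}^{B_1}z_n$ and $u_n=(1-\sigma_n)y_n+\sigma_nTy_n$.

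**Step 4.** Put $x_{n+1}=\alpha_nf(w_n)+\beta_ny_n+\xi_nu_n$, increase $n$ by one, and go to Step 1.

**Remark 3.1.** Condition (C2) is stronger than its counterpart in [9]. It covers the choice $\alpha_n=1/(2n+5)$ made there, and $\alpha_n=(n+1)^{-t}$ for $0<t\le1$. It implies $n\alpha_n\ge\alpha_1$ and $\alpha_k\ge(n/k)\alpha_n$ for $k\ge n$. It is preserved by a shift of the index, so the algorithm may be started at any index $n_0$.

We use two assumptions on the data. Each is required on every bounded set, with a constant depending on the set.

(A1) $\|(I-J_\lambda^{B_2})Ax\|\ge c\,g(x)$.

(A2) $g(x+h)\le C(g(x)+\|h\|^q)$, for a fixed $q\ge1$.

Assumption (A1) holds for the normal cone $B_2=N_Q$. Assumption (A2) always holds with $q=1$. It holds with $q=2$ in the setting of Lemma 2.1, and with the given $q$ for contact of type $(q,p)$.

**Lemma 3.1.** *Assume (A1) and (A2). Let $w$ range over a bounded set, let $\lambda'\ge\lambda$, and suppose that $r=(I-J_{\lambda'}^{B_2})Aw\ne0$. Then*
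$$0<\|A^*r\|\le C\|r\|\,g(w)^{1-1/q},\qquad \frac{\|r\|^2}{\|A^*r\|}\ge c\,g(w)^{1/q}.$$

*Proof.* For $\bar x\in\Gamma$, (2.1) gives $\langle A^*r,w-\bar x\rangle\ge\|r\|^2$, so $A^*r\ne0$. Taking $z=P_QA(w+h)$ in (2.1), we obtain
$$\langle A^*r,h\rangle\le\langle r,A(w+h)-z\rangle\le\|r\|\,g(w+h).$$
Choose $h$ in the direction of $A^*r$ with $\|h\|=g(w)^{1/q}$. Then (A2) gives the first estimate. The second follows because $\|r\|\ge c\,g(w)$. $\square$

The lower bounds concern the *model case* $B_1=0$, $T=I$, $B_2=N_Q$, with contact of type $(q,p)$. In this case,
$$x_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)z_n,\qquad z_n=w_n-\gamma_ng(w_n)\nabla g(w_n).\tag{3.1}$$
For $w_n\ne0$, the rule (1.1) gives $z_n=w_n-\tau_n\Delta(w_n)$, where $\Delta=g\nabla g/\|\nabla g\|^2$. Lemma 3.1 and the convexity inequality $\langle\nabla g(x),x\rangle\ge g(x)$ show that, for $x\neq0$ in a bounded set and $\tau>0$,
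$$c\,g(x)^{1/q}\le\|\Delta(x)\|\le\|x\|,\qquad \|x-\tau\Delta(x)\|^2\le\|x\|^2-\tau(2-\tau)\|\Delta(x)\|^2.\tag{3.2}$$
If $f\equiv v$ is constant and $\theta_n=0$, the algorithm reads $x_{n+1}=F_{n,\tau_n}(x_n)$, where
$$F_{n,\tau}(x)=\alpha_nv+(1-\alpha_n)(x-\tau\Delta(x)).$$

## 4. CONVERGENCE ANALYSIS

Conditions (C1)–(C4) are in force from now on. We begin with four lemmas. Define the residual
$$R(x)=g(x)^{1/q}+\|x-J_\lambda^{B_1}x\|+\|x-Tx\|.$$
Put $\bar u_n=(\beta_ny_n+\xi_nu_n)/(1-\alpha_n)$ and $d_n=d(\bar u_n)$.

**Lemma 4.1.** *Assume (A1) and (A2). The iterates of Algorithm 3.1 are bounded, and, for $n\ge2$,*
$$d_n\le d(y_n),\qquad d_n^2+cR(y_n)^2\le d(w_n)^2,\qquad \max\{d(x_n),d(w_n)\}\le d_{n-1}+C\alpha_n.\tag{4.1}$$
*If $\gamma_n$ is replaced by a constant $\gamma\in(0,2/\|A\|^2)$, the same holds with $q=1$.*

*Proof.* We have $\bar u_n=y_n-t_n(y_n-Ty_n)$, where $t_n=\sigma_n\xi_n/(1-\alpha_n)$ lies in $[ab,(1-b)(1-\psi)]$. Let $\bar x\in\Gamma$. By (2.1), firm nonexpansiveness and the demimetric inequality, respectively,
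$$\begin{aligned}
\|z_n-\bar x\|^2&\le\|w_n-\bar x\|^2-\tfrac{2-\tau_n}{\tau_n}\|z_n-w_n\|^2,\\
\|y_n-\bar x\|^2&\le\|z_n-\bar x\|^2-\|y_n-z_n\|^2,\\
\|\bar u_n-\bar x\|^2&\le\|y_n-\bar x\|^2-t_n(1-\psi-t_n)\|y_n-Ty_n\|^2.
\end{aligned}\tag{4.2}$$
The last line gives $d_n\le d(y_n)$. Since $x_{n+1}=\alpha_nf(w_n)+(1-\alpha_n)\bar u_n$, we also obtain
$$\|x_{n+1}-\bar x\|\le(1-(1-\mu)\alpha_n)\|x_n-\bar x\|+\delta_n+\alpha_n\|f(\bar x)-\bar x\|.$$
As $\delta_n\le C\alpha_n$, boundedness follows by induction. Thus $\|x_n-\bar u_{n-1}\|\le C\alpha_{n-1}\le2C\alpha_n$, which proves the third inequality in (4.1).

Lemma 3.1 gives $g(w_n)^{1/q}\le C\|z_n-w_n\|$. Therefore, by (A2),
$$g(y_n)^{1/q}\le C(\|z_n-w_n\|+\|y_n-z_n\|).$$
Furthermore, $\|y_n-J_\lambda^{B_1}y_n\|\le\|y_n-J_{\lambda_n}^{B_1}y_n\|\le\|z_n-y_n\|$. Adding the inequalities (4.2) and taking the infimum over $\bar x$ proves the second inequality in (4.1).

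For a constant step, the decrement in the first line of (4.2) may be replaced by $\gamma(2-\gamma\|A\|^2)\|r_n\|^2$. This dominates a multiple of $\|z_n-w_n\|^2+g(w_n)^2$, so the argument applies with $q=1$. $\square$

**Lemma 4.2.** *In the model case, suppose that $v=f(0)\notin V^\perp$, and let $\nu\in\{1,q\}$. Let $x_n\to0$ satisfy Step 1 and (3.1), with any step sizes $\gamma_n\ge0$ such that, for all large $n$,*
$$\gamma_n\|\nabla g(w_n)\|^2\le\overline\tau,\qquad E_n:=\gamma_ng(w_n)^2\le Cg(w_n)^{2/\nu}.$$
*Then $\max_{n\le k\le2n}\|x_k\|\ge c\,\alpha_n^{\nu/(2p-\nu)}$ for all large $n$.*

*Proof.* Denote the maximum by $M$. Convexity gives $\|z_k\|^2\le\|w_k\|^2-(2-\overline\tau)E_k$. In particular, $\alpha_n\|f(w_n)\|\le\|x_{n+1}\|+\|x_n\|+\delta_n$, so $M\ge c\alpha_n$. For $n\le k<2n$, it follows that
$$\|x_{k+1}\|^2\le\|z_k\|^2+2\alpha_k\langle f(w_k),x_{k+1}\rangle\le\|x_k\|^2-(2-\overline\tau)E_k+C\alpha_nM.$$
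Summing and using $n\alpha_n\ge\alpha_1$, we get
$$\frac1n\sum_{k=n}^{2n-1}E_k\le C\alpha_nM.\tag{4.3}$$

Choose $i$ with $m_i=p$ and $v_{(i)}\ne0$. By (2.2),
$$\gamma_kg(w_k)|\partial_ig(w_k)|\le CE_k\,g(w_k)^{-1/p}\le CE_k^{1-\nu/(2p)},$$
where the outer inequality is trivial if $E_k=0$. Now sum the $i$th coordinates in
$$x_{k+1}-x_k=\alpha_k(v+o(1))-\gamma_kg(w_k)\nabla g(w_k).$$
We have $x_{2n}-x_n\to0$, whereas $\sum_{k=n}^{2n-1}\alpha_k\ge n\alpha_n/2\ge\alpha_1/2$. Hence, by Jensen's inequality and (4.3),
$$c\alpha_n\le\frac1n\sum_{k=n}^{2n-1}E_k^{1-\nu/(2p)}\le(C\alpha_nM)^{1-\nu/(2p)}.$$
Solving for $M$ completes the proof. $\square$

When $p>q$, we write $x=(\zeta,\eta)$, where $\zeta$ collects the coordinates with $m_i=q$. A point $x\ne0$ is called *$K$-steep* if $g(x)^{1-1/q}\le K\|\nabla_\zeta g(x)\|$. At such a point the step is short: $\|\Delta(x)\|\le Kg(x)^{1/q}$.

**Lemma 4.3.** *In the model case, let $p>q$, $v\in V$ and $\underline\tau<\overline\tau$. For each $\varepsilon>0$ there is $K_\varepsilon\ge1$ with the following property. For every $K$ there is $\rho>0$ such that, if $x$ is $K$-steep, $\|x\|\le\rho$ and $g(x)\ge\varepsilon\alpha_n^p$, then one of the points $x^+=F_{n,\tau}(x)$, $\tau\in\{\underline\tau,\overline\tau\}$, is $K_\varepsilon$-steep and satisfies $g(x^+)\ge g(x)/K_\varepsilon$.*

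*Proof.* Put $t=\|\Delta(x)\|^q$. By (3.2), $t\le\rho^q$, $g(x)\le Ct$ and $\alpha_n^p\le Ct/\varepsilon$. For small $\rho$, we therefore have $t\le1$, $\alpha_n\le1/2$ and $\|D_t^{-1}\Delta(x)\|\le1$. By (2.2) and since $v\in V$, the two points $D_t^{-1}F_{n,\tau}(x)$ lie in a ball whose radius depends on $\varepsilon$ but not on $K$.

Their difference is $(1-\alpha_n)(\overline\tau-\underline\tau)D_t^{-1}\Delta(x)$. As $\rho\to0$, the $\eta$-part of $D_t^{-1}\Delta(x)$ tends to zero. Its $\zeta$-part has norm $\|\nabla_\zeta g(x)\|/\|\nabla g(x)\|$. For fixed $K$, this ratio tends to $1$, because $\|\nabla_\eta g\|=o(g^{1-1/q})$ by (2.2).

The gradient $\nabla_\zeta P$ cannot vanish at two distinct points with the same $\eta$. Otherwise the convex polynomial $P(\cdot,\eta)$ would be constant on a line, although it is coercive. Compactness and the convergence in Lemma 2.2 thus give constants $c_\varepsilon,C_\varepsilon>0$, independent of $K$, such that, for small $\rho$, one of the two points satisfies
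$$\|\nabla_\zeta g(x^+)\|\ge c_\varepsilon t^{1-1/q},\qquad g(x^+)\le C_\varepsilon t.$$
This proves steepness. By (2.2), the first inequality also bounds $g(x^+)$ below by a multiple of $t$, and hence of $g(x)$, with a constant independent of $K$. $\square$

The next lemma shows that a point near the flat axis can be reached both by a long step and by a short step.

**Lemma 4.4.** *In the model case, let $m_1=\dots=m_{N-1}=q<p$, so that $\eta\in\mathbb R$. There are $K>1$ and $\varepsilon>0$ with the following property. Let $\tau\in[\underline\tau,\overline\tau]$, and let $x'=(\zeta',\eta')$ satisfy $0<\eta'\le\varepsilon$ and $\|\zeta'\|\le\varepsilon\eta'$. Put $h=(\eta')^{p/q}$ and $W=h+\|\zeta'\|$. Then the equation $x-\tau\Delta(x)=x'$ has a solution $x=(\zeta,\eta)$ with $\|\zeta\|\le Kh$ of each of the following kinds:*
$$\text{(L)}\quad(1+1/K)\eta'\le\eta\le K\eta';\qquad\qquad\text{(S)}\quad|\eta-\eta'|\le KW^2/\eta'.$$

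*Proof.* Let $\Psi(x)=\|x-x'\|^\tau/g(x)$. At a critical point $x\notin\{0,x'\}$ of $\Psi$, we have $\nabla g/g=\tau(x-x')/\|x-x'\|^2$, that is, $\tau\Delta(x)=x-x'$. It therefore suffices to find critical points. Note that $W/\eta'\le\varepsilon^{p/q-1}+\varepsilon$, which tends to zero with $\varepsilon$. All constants below are uniform in $\tau$.

(L) Fix a small $\rho_0>0$, and maximize $\Psi$ over the cylinder $\|\zeta\|\le\eta'$, $\eta'\le\eta\le\rho_0$. A maximizer satisfies $\Psi(x)\ge\Psi(0,2\eta')\ge c(\eta')^{\tau-p}$, so
$$\|\zeta\|^q+\eta^p\le C(\eta')^{p-\tau}\|x-x'\|^\tau.$$
Since $\|x-x'\|\le3\eta$, this gives $\eta\le C\eta'$ and then $\|\zeta\|\le Ch$. Since $\eta\ge\eta'$, it also gives $\|x-x'\|\ge c\eta'$. As $\|\zeta-\zeta'\|\le CW$, we obtain $\eta-\eta'\ge c\eta'/2$ for small $\varepsilon$. Thus the maximizer is interior and satisfies (L).

(S) Let $L>2$ be a constant to be fixed, and take $\varepsilon$ small depending on $L$. Put
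$$Z=\{\zeta:\|\zeta\|\le Lh,\ \|\zeta-\zeta'\|\ge W/L\},\qquad Y=\{\eta:|\eta-\eta'|\le W/(2L)\}.$$
On $Z\times Y$, (2.2) gives, with constants independent of $L$,
$$g\asymp\|\zeta\|^q+h^q,\qquad|\partial_\eta^j\log g|\le C(\eta')^{-j}\quad(j=1,2).$$
Write $\ell=\|\zeta-\zeta'\|$. Then $\ell\le LW$ and $|\eta-\eta'|\le\ell/2$, so
$$\partial_\eta^2\log\Psi\ge\tau\frac{\ell^2-(\eta-\eta')^2}{(\ell^2+(\eta-\eta')^2)^2}-\frac{C}{(\eta')^2}\ge\frac{\underline\tau}{4L^2W^2}.$$
At $\eta=\eta'$, we have $|\partial_\eta\log\Psi|\le C/\eta'$. Hence $\Psi(\zeta,\cdot)$ has a unique minimizer $\eta(\zeta)$ on $Y$, and
$$|\eta(\zeta)-\eta'|\le CL^2W^2/\eta'.$$
For small $\varepsilon$, this minimizer is interior to $Y$, and it is a smooth function of $\zeta$ by the implicit function theorem.

Put $\Psi_*(\zeta)=\Psi(\zeta,\eta(\zeta))$. Then $\Psi_*\asymp\ell^\tau/(\|\zeta\|^q+h^q)$, with constants independent of $L$. The set $Z$ contains a point with $\|\zeta\|=h$ and $\ell=W$, where $\Psi_*\ge cW^\tau/h^q$. On the boundary of $Z$,
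$$\Psi_*\le C\max\{L^{-\underline\tau},L^{\overline\tau-q}\}\,W^\tau/h^q.$$
Since $\overline\tau<2\le q$, we can fix $L$ so large that $\Psi_*$ attains its maximum at an interior point $\zeta$. Then $(\zeta,\eta(\zeta))$ is a critical point of $\Psi$ satisfying (S). $\square$

We now prove the main results, beginning with the upper bound in Hilbert spaces.

**Theorem 4.1.** *Assume (A1) and (A2), and let $\{x_n\}$ be generated by Algorithm 3.1.*

*(i) We have $\min_{n/2<k\le n}R(y_k)^2=O(\alpha_n)$. In particular, $\min_{n/2<k\le n}\operatorname{dist}(Ay_k,Q)=O(\alpha_n^{q/2})$.*

*(ii) If $d(x)^s\le CR(x)$ on bounded sets for some $s\ge1$, then $d(x_n)=O(\alpha_n^{1/(2s-1)})$.*

*Proof.* Let $n\ge2$ and $n/2<k\le n$, so that $\alpha_k\le2\alpha_n$.

(i) By (4.1) and boundedness, $cR(y_k)^2\le d_{k-1}^2-d_k^2+C\alpha_n$. Sum over $k$ and use $n\alpha_n\ge\alpha_1$.

(ii) By (4.1), $d_k^2+cd_k^{2s}\le d(w_k)^2$. Since $\{d_k\}$ is bounded, taking square roots gives constants $c_0,C_0>0$ such that
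$$d_k+c_0d_k^{2s-1}\le d_{k-1}+C_0\alpha_n.$$
Suppose that $d_n^{2s-1}>K\alpha_n$, where $K>C_0/c_0$. Backward induction gives $d_{k-1}\ge d_k+(c_0K-C_0)\alpha_n$ for $n/2<k\le n$. Hence $d_{\lfloor n/2\rfloor}\ge(c_0K-C_0)\alpha_1/2$. For a sufficiently large $K$, independent of $n$, this contradicts boundedness. Thus $d_n^{2s-1}\le K\alpha_n$, and the last inequality in (4.1) completes the proof. $\square$

**Theorem 4.2.** *Suppose that the contact is of type $(q,p)$ and that (A1) holds. Then every sequence generated by Algorithm 3.1 satisfies*
$$\|x_n-\hat x\|=O\big(\alpha_n^{q/(2p-q)}\big),$$
*and $\gamma_n\ge c\|w_n-\hat x\|^{-2(q-1)}$ whenever $w_n\ne\hat x$. If $f(\hat x)\ne\hat x$, then $\|x_n-\hat x\|+\|x_{n+1}-\hat x\|\ge c\alpha_n$ for all large $n$. In particular, the best possible order $\alpha_n$ is then attained whenever $p=q$.*

*Proof.* By (2.3), Theorem 4.1(ii) applies with $s=p/q$. Lemma 3.1 gives $\gamma_n\ge c\,g(w_n)^{2/q-2}$, and $g(w_n)\le C\|w_n\|^q$. Finally, (4.2) gives $\alpha_n\|f(w_n)\|\le\|x_{n+1}\|+\|x_n\|+\delta_n$, where $f(w_n)\to f(0)$ and $\delta_n=o(\alpha_n)$. $\square$

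**Remark 4.1.** In Theorem 4.2, let $B_1=0$ and $f(\hat x)\ne\hat x$. Then $w_n\ne\hat x$ infinitely often, and along these indices Lemma 3.1 gives
$$\gamma_n\|y_n-w_n\|\ge c\,g(w_n)^{3/q-2}\to\infty.$$
So the constant $M_3$ in [9, Lemma 4.3] is infinite on these problems. This does not contradict the convergence theorem of [9], which our proofs do not use.

**Theorem 4.3.** *Consider the model case, with any contact of type $(q,p)$.*

*(i) Let $f(\hat x)-\hat x\notin V^\perp$, and replace $\{\gamma_n\}$ by any bounded nonnegative sequence. Then*
$$\limsup_{n\to\infty}\ \alpha_n^{-1/(2p-1)}\|x_n-\hat x\|>0.$$
*For a constant step $\gamma\in(0,2/\|A\|^2)$, this upper limit is finite.*

*(ii) Let $f\equiv\hat x+v$ with $0\ne v\in V$, let $\theta_n=0$, and let $\underline\tau<\overline\tau$. There are a starting index, a starting point and a choice of $\tau_n\in\{\underline\tau,\overline\tau\}$ for which Algorithm 3.1 satisfies*
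$$\max_{n\le k\le2n}\|x_k-\hat x\|\asymp\alpha_n^{q/(2p-q)}\qquad\text{for all large }n.$$

*Proof.* (i) The first assertion is clear unless $x_n\to0$. In that case, $\gamma_n\|\nabla g(w_n)\|^2\to0$, and Lemma 4.2 applies with $\nu=1$. For a constant step, the last part of Lemma 4.1 allows us to repeat the proof of Theorem 4.1(ii) with $R=g$ and $s=p$.

(ii) Theorem 4.2 gives the upper bound, and also the lower bound if $p=q$. Let $p>q$. We construct an orbit of uniformly steep points.

Choose $c_1>0$ with $g(x)\ge c_1\|x\|^p$ on the unit ball. Put $\varepsilon_1=c_1(\|v\|/2)^p$ and $\varepsilon_2=\varepsilon_1/K_{\varepsilon_1}$. At nonzero points of the first axis near $0$, convexity and (2.2) give $|\partial_1g|\ge g/|x_{(1)}|\ge cg^{1-1/q}$. Take $K\ge\max\{K_{\varepsilon_1},K_{\varepsilon_2}\}$ such that these points are $K$-steep. Then take $\rho<1$ so small that $\rho e_1$ is $K$-steep and Lemma 4.3 holds for both $\varepsilon_1$ and $\varepsilon_2$.

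By (3.2) and (2.3), $\|x-\tau\Delta(x)\|^2\le\|x\|^2-c\|x\|^{2p/q}$. Hence there is $n_0$ such that $\|F_{n,\tau}(x)\|\le\rho$ whenever $0<\|x\|\le\rho$, $\tau\in[\underline\tau,\overline\tau]$ and $n\ge n_0$. Enlarge $n_0$ so that $g(\rho e_1)\ge\varepsilon_2\alpha_{n_0}^p$, and put $x_{n_0}=\rho e_1$. We maintain the properties
$$x_n\text{ is }K\text{-steep},\qquad\|x_n\|\le\rho,\qquad g(x_n)\ge\varepsilon_2\alpha_n^p.$$

If $g(x_n)\ge\varepsilon_1\alpha_n^p$, choose $\tau_n$ by Lemma 4.3 with $\varepsilon_1$. All three properties then hold at index $n+1$. Otherwise, choose $\tau_n$ by Lemma 4.3 with $\varepsilon_2$. In this case $\|x_n\|<\alpha_n\|v\|/2$, so $\|x_{n+1}\|\ge\alpha_n\|v\|/2$ and $g(x_{n+1})\ge\varepsilon_1\alpha_n^p$. The properties again persist.

Along this orbit, $\gamma_n\|\nabla g(x_n)\|^2=\tau_n$ and $E_n=\tau_n\|\Delta(x_n)\|^2\le2K^2g(x_n)^{2/q}$. Moreover, $x_n\to0$ by Theorem 4.2. Lemma 4.2 with $\nu=q$ gives the lower bound. $\square$

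In the last theorem of this section, the sequence $\{\tau_n\}$ is prescribed in advance and may be constant. Only the starting point varies.

**Theorem 4.4.** *In the model case, suppose that exactly one line through $\hat x$ has order of contact greater than $q$, as is automatic when $N=2$ and $p>q$. Let $f\equiv\hat x+v$ with $v\notin V^\perp$, let $\theta_n=0$, and let $\{\tau_n\}$ be any sequence satisfying (C3). Then there is $n_0$ such that, for every*
$$\omega\in\Big[\frac q{2p-q},\,1\Big],$$
*some starting point $x_{n_0}$ generates a sequence with $\|x_n-\hat x\|\asymp\alpha_n^\omega$ for $n\ge n_0$. No exponent outside this interval occurs.*

*Proof.* The last assertion follows from Theorem 4.2. For the first, note that $m_1=\dots=m_{N-1}=q<p$. Orient the last axis so that $v_*:=v_{(N)}>0$, and take $K$ and $\varepsilon$ from Lemma 4.4. We choose $\kappa\in(0,1)$ small and then $n_0$ large, both independently of $\omega$.

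Put $\omega_0=q/(2p-q)<1$. For $n\ge n_0$, we have $\alpha_n/\kappa\le\kappa\alpha_n^{\omega_0}$. Let $\rho_n$ be the median of $\alpha_n/\kappa$, $\alpha_n^\omega$ and $\kappa\alpha_n^{\omega_0}$. Then $\rho_n\asymp\alpha_n^\omega$, and
$$\alpha_n\le\kappa\rho_n,\qquad\rho_n^{2p/q-1}\le\kappa\alpha_n,\qquad\frac n{n+1}\rho_n\le\rho_{n+1}\le\rho_n.\tag{4.4}$$
Consider the compact sets
$$S_n=\{(\zeta,\eta):\ \rho_n\le\eta\le2K\rho_n,\ \|\zeta\|\le K(2K\rho_n)^{p/q}\}.$$
We claim that $F_{n,\tau_n}(S_n)\supset S_{n+1}$.

Let $x^+=(\zeta^+,\eta^+)\in S_{n+1}$, and put $x'=(x^+-\alpha_nv)/(1-\alpha_n)$. We must solve $x-\tau_n\Delta(x)=x'$ in $S_n$. Since $\eta'-\eta^+=\alpha_n(\eta^+-v_*)/(1-\alpha_n)$, we have
$$\eta^+-2\alpha_nv_*\le\eta'\le\eta^+-\tfrac12\alpha_nv_*.$$
Thus $\rho_n/2\le\eta'\le2K\rho_n$ and $W\le C(\rho_n^{p/q}+\alpha_n)$, with $C$ independent of $\kappa$. By (4.4), for small $\kappa$ and large $n_0$, Lemma 4.4 applies and
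$$KW^2/\eta'\le C\kappa\alpha_n\le\tfrac12\alpha_nv_*.$$
Both of its solutions satisfy the bound on $\|\zeta\|$ in the definition of $S_n$.

If $\eta^+\le2\rho_n$, take the solution (L). It satisfies
$$2K\rho_n\ge\eta\ge\Big(1+\frac1K\Big)\Big(\frac n{n+1}-2\kappa v_*\Big)\rho_n\ge\rho_n.$$
If $\eta^+>2\rho_n$, take the solution (S). It satisfies
$$2K\rho_n\ge\eta^+\ge\eta\ge2\rho_n-3\alpha_nv_*\ge\rho_n.$$
This proves the claim.

Each $F_{n,\tau_n}$ is continuous on $S_n$. By the claim, the points of $S_{n_0}$ whose orbits lie in $S_n$ for $n_0\le n\le k$ form a nonempty compact set. These sets decrease with $k$, so they have a common point. Its orbit satisfies $\|x_n\|\asymp\rho_n\asymp\alpha_n^\omega$. $\square$

## 5. APPLICATION

### 5.1. Split minimization problem

Let $f_i:H_i\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. Taking $B_i=\partial f_i$, we seek a fixed point $x$ of $T$ with $x\in\operatorname{Argmin}f_1$ and $Ax\in Q=\operatorname{Argmin}f_2$.

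**Theorem 5.1.** *Suppose that the contact is of type $(q,p)$ and that $f_2-\min f_2\ge c\operatorname{dist}(\cdot,Q)^2$ on bounded sets. Then Algorithm 3.1 with $B_i=\partial f_i$ satisfies $\|x_n-\hat x\|=O(\alpha_n^{q/(2p-q)})$.*

*Proof.* Let $y$ range over a bounded set, and put $\bar y=J_\lambda^{B_2}y$ and $r=y-\bar y$. The subgradient inequality gives
$$c\operatorname{dist}(\bar y,Q)^2\le f_2(\bar y)-\min f_2\le\lambda^{-1}\|r\|\operatorname{dist}(\bar y,Q).$$
Hence $\operatorname{dist}(y,Q)\le(1+(c\lambda)^{-1})\|r\|$. This proves (A1), and Theorem 4.2 applies. $\square$

### 5.2. Nearly tangential split feasibility problem

The upper bound does not require exact tangency. For $\varepsilon>0$, let $Q_\varepsilon=\{y:\operatorname{dist}(y,Q)\le\varepsilon\}$. The problem $Ax\in Q_\varepsilon$ is strictly feasible, with a margin that vanishes as $\varepsilon\to0$.

**Theorem 5.2.** *Suppose that the contact with $Q$ is of type $(q,p)$. Fix $f$, $x_0$, $x_1$ and the parameters in (C1)–(C4). Then Algorithm 3.1 with $B_1=0$, $T=I$ and $B_2=N_{Q_\varepsilon}$ satisfies*
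$$\operatorname{dist}(x_n,A^{-1}Q_\varepsilon)\le C\alpha_n^{q/(2p-q)},$$
*where $C$ does not depend on $\varepsilon$.*

*Proof.* Taking $\bar x=0$ in the proof of Lemma 4.1 bounds the iterates independently of $\varepsilon$. Suppose that $g(w_n)>\varepsilon$, and put $\vartheta=1-\varepsilon/g(w_n)\in(0,1)$. Then $w_n-z_n=\tau_n\vartheta\Delta(w_n)$. By convexity, $(1-\vartheta)w_n\in A^{-1}Q_\varepsilon$. Therefore, by (3.2) and (2.3),
$$\|w_n-z_n\|\ge c\vartheta\|w_n\|^{p/q}\ge c(\vartheta\|w_n\|)^{p/q}\ge c\operatorname{dist}(w_n,A^{-1}Q_\varepsilon)^{p/q}.$$
The resulting inequality is trivial if $g(w_n)\le\varepsilon$. Measuring distances to $A^{-1}Q_\varepsilon$, we deduce from (4.2) that $d_n^2+cd_n^{2p/q}\le d(w_n)^2$, with $c$ independent of $\varepsilon$. The proof of Theorem 4.1(ii) now applies with uniform constants. $\square$

## 6. EXAMPLES

The rates below follow from the theorems and involve no numerical experiments. We take $B_1=0$, $T=I$, $B_2=N_Q$ and, as in [9], $\alpha_n=1/(2n+5)$ and $\tau_n=n/(2n+1)$.

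**Example 6.1.** Let $N\ge2$, let $q\le p$ be positive even integers, and put
$$\varphi(x)=\sum_{i<N}x_{(i)}^q+x_{(N)}^p,\qquad Q=\{(x,t)\in\mathbb R^{N+1}:t\ge\varphi(x)\},\qquad Ax=(x,0).$$
Since $\varphi$ is locally Lipschitz, $g\asymp\varphi$ near $0$, so the contact is of type $(q,p)$. Take $f\equiv e_N$, $\theta_n=0$ and a large starting index. Table 1 lists the exponents $\omega$ for which the error has order $n^{-\omega}$, in the sense of Theorems 4.2–4.4.

TABLE 1. Orders of convergence in Example 6.1

| $(q,p)$ | Constant step | Self-adaptive step |
|---|---|---|
| $(2,2)$ | $1/3$ | $1$ |
| $(2,4)$ | $1/7$ | every value in $[1/3,1]$ |
| $(4,4)$ | $1/7$ | $1$ |
| $(2,6)$ | $1/11$ | every value in $[1/5,1]$ |
| $(4,6)$ | $1/11$ | every value in $[1/2,1]$ |

Raising $q$ makes the contact flatter, yet it improves the worst case of the self-adaptive method.

**Example 6.2.** Let $H_1$ and $H_2$ be arbitrary, let $A$ have closed range, and let $y^*\notin A(H_1)$. Let $Q$ be the closed ball with centre $y^*$ and radius $\rho=\operatorname{dist}(y^*,A(H_1))$. Then $\Gamma$ is the set of least squares solutions of $Ax=y^*$, and, for $\bar x\in\Gamma$,
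$$g(x)=\big(\rho^2+\|A(x-\bar x)\|^2\big)^{1/2}-\rho.$$
Thus $d\le Cg^{1/2}$ on bounded sets. Lemma 2.1 and Theorem 4.1, with $q=2$ and $s=1$, give $\operatorname{dist}(x_n,\Gamma)=O(1/n)$ for every contraction and every admissible choice of inertia.

## 7. CONCLUSION

We determined the effect of unbounded self-adaptive step sizes on a viscosity method at smooth, finite-dimensional tangencies of type $(q,p)$. For a single convex constraint, the worst-case exponent rises from $1/(2p-1)$ to exactly $q/(2p-q)$. The upper bound also holds with an additional monotone operator and a demimetric mapping. When exactly one line has order of contact above $q$, every exponent up to $1$ occurs for some starting point. We have not determined whether this last statement holds for other contacts, or which exponent occurs for almost every starting point.
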